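# Implications between Stability Properties on Compact State Spaces: Decidability and Polynomial Counterexamples in Dimension Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability proofs for large systems rely on general implications between the stability properties of several sets. Such implications are usually proved or refuted one at a time. This paper decides all of them for a language built from Tan and Platzer's specifications in differential dynamic logic (dL). The language expresses stability, attractivity and uniform attractivity of finitely many closed sets, with their relative and local versions, on a compact state space. An implication holds for all continuous semiflows if and only if it holds for polynomial ordinary differential equations (ODEs) in three variables, restricted to compact semialgebraic invariant sets. Two variables do not suffice in general, but they do when the conclusion is not local. Deciding whether an implication holds is PSPACE-complete, and a polynomial counterexample can be computed whenever it fails. Exponential rates, weak attractivity and noncompact state spaces are not covered.

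## 1 Introduction

A stability proof for a controlled system is often assembled from parts. One shows that a constraint set $Q$ is stable and that a target $P\subseteq Q$ is stable for the dynamics on $Q$. A general theorem is then supposed to combine the two facts. Such theorems are easy to misstate. For the ODE

$$x'=y(1-x),\qquad y'=0 \tag{1}$$

on the unit square, the edge $Q=\{y=0\}$ is stable and the corner $P=\{(0,0)\}$ is stable relative to $Q$. Yet $P$ is unstable, because nearby solutions drift along $Q$. If $P$ is also attractive relative to $Q$, then no such example exists in any dimension. This is a case of the reduction theorem of Seibert and Florio [SF95].

Tan and Platzer [TP21] specify stability properties by combining first-order quantifiers with the modalities of dL. One of their stated aims is to analyze the logical relationships between these properties, and they derive several such relationships by hand. Their specifications make a general question precise: *which relationships are true?* For an individual polynomial ODE, stability and global asymptotic stability are undecidable [Kor26, SLL26]. A relationship quantifies over all systems and all sets, so it might be expected to be harder still.

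This paper answers the question on compact state spaces, for stability, attractivity and uniform attractivity of closed sets. The answer has three parts.

1. *Transfer.* A relationship that holds for polynomial ODEs in three variables holds for every compact semiflow, of any dimension and regularity. It also holds for differential inclusions under standard assumptions. The number three is optimal.
2. *Decision.* Whether a relationship holds is decidable and PSPACE-complete.
3. *Refutation.* Every false relationship has a computable polynomial counterexample.

The main idea is that an arbitrary counterexample can be compressed into a finite path. Its solutions may degenerate into infinitely many orbits and recurrent sets. Finitely many of those orbits, joined by arcs of equilibria as in (1), are enough to violate the conclusion while preserving the hypotheses.

Section 2 fixes the language and Section 3 states the results. Section 4 introduces the finite paths and reduces the main theorem to two lemmas. The remaining proofs are in Appendices A–C.

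## 2 Background: Stability Specifications

**Systems.** A *region* $I$ is a propositional formula over a finite set of atoms. A region is *positive* if it is built from atoms, $\mathit{true}$ and $\mathit{false}$ using only $\wedge$ and $\vee$. The letters $P,Q,R,S$ denote positive regions.

A *system* consists of a compact metric space $X$, a continuous semiflow $\varphi:[0,\infty)\times X\to X$, and a closed subset of $X$ for each atom. Regions then denote subsets of $X$, and positive regions denote closed subsets. Orbits and invariance always refer to forward time, and $\omega(x)$ is the $\omega$-limit set of $x$. The set $\mathcal U_\varepsilon(P)$ consists of the points at distance less than $\varepsilon$ from $P$. It is empty if $P$ is empty.

A *polynomial system in $\mathbb R^n$* is a system in which $X\subseteq\mathbb R^n$ is invariant for a polynomial ODE $x'=f(x)$, the semiflow is that of the ODE, and $X$ and the atoms are semialgebraic. All coefficients are rational.

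**Assertions.** As in dL, $[\varphi]\psi$ says that $\psi$ holds along the whole orbit, and $\langle\varphi\rangle\psi$ says that it holds somewhere on the orbit. The variable $x$ ranges over $X$.

**Definition 1 (Assertions).** The *unlocalized assertions* are

$$
\begin{aligned}
\mathrm{Stab}(I,P,R)&\equiv\forall\varepsilon{>}0\ \exists\delta{>}0\ \forall x\,\big(I\wedge\mathcal U_\delta(P)\to[\varphi]\,\mathcal U_\varepsilon(R)\big),\\
\mathrm{Attr}(I,R)&\equiv\forall x\,\big(I\to\forall\varepsilon{>}0\ \langle\varphi\rangle[\varphi]\,\mathcal U_\varepsilon(R)\big),\\
\mathrm{UAttr}(I,R)&\equiv\forall\varepsilon{>}0\ \exists T\ \forall x\,\big(I\to\forall t{\ge}T\ \varphi_t(x)\in\mathcal U_\varepsilon(R)\big).
\end{aligned}
$$

Each can be *localized at $S$*, written with a subscript $S$. The localized assertion says that, for some $\gamma>0$, the assertion holds with $I\wedge\mathcal U_\gamma(S)$ in place of $I$. The region $R$ is called the *target*.

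For a polynomial system, every assertion is a dL formula, with a clock variable used for UAttr. By compactness, assertions depend only on the topology of $X$, and two characterizations hold.

- $\mathrm{Attr}(I,R)$ holds iff $\omega(x)\subseteq R$ for all $x\in I$.
- $\mathrm{Stab}(I,P,R)$ holds iff

$$x_n\in I,\quad x_n\to x\in P,\quad \varphi_{t_n}(x_n)\to y\qquad\text{always imply}\qquad y\in R. \tag{2}$$

## 3 Laws of Stability

### 3.1 Formal Specification

General stability and general attractivity from [TP21], read on $X$, are $\mathrm{Stab}(\mathit{true},P,R)$ and $\mathrm{Attr}(P,R)$. Other familiar properties are expressed as follows.

| Property | Assertions |
|---|---|
| $I\subseteq I'$ | $\mathrm{Attr}(I\wedge\neg I',\mathit{false})$ |
| $P$ is invariant | $\mathrm{Stab}(P,\mathit{true},P)$ |
| $P$ is stable relative to $Q$ | $\mathrm{Stab}(Q,P,P)$ |
| $P$ is attractive relative to $Q$ | $\mathrm{Attr}_P(Q,P)$ |
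| $P$ is asymptotically stable | $\mathrm{Stab}(\mathit{true},P,P)$ and $\mathrm{Attr}_P(\mathit{true},P)$ |
| $P$ is globally asymptotically stable | $\mathrm{Stab}(\mathit{true},P,P)$ and $\mathrm{Attr}(\mathit{true},P)$ |

**Definition 2 (Laws).** A *law* $\Gamma\vdash C$ consists of a finite set $\Gamma$ of assertions and an assertion $C$. It *holds* in a system that satisfies $C$ or violates a member of $\Gamma$. It is *valid* if it holds in every system.

**Example 3.** Axiom SClosed of [TP21], which says that stable closed sets are invariant, corresponds to the law $\mathrm{Stab}(\mathit{true},P,P)\vdash\mathrm{Stab}(P,\mathit{true},P)$. The uniformity theorem that goes back to Massera [Mas49] is

$$\mathrm{Stab}(\mathit{true},P,P),\ \mathrm{Attr}(Q,P)\ \vdash\ \mathrm{UAttr}(Q,P).$$

The reduction theorem from the introduction is

$$P\subseteq Q,\ \mathrm{Stab}(\mathit{true},Q,Q),\ \mathrm{Stab}(Q,P,P),\ \mathrm{Attr}_P(Q,P)\ \vdash\ \mathrm{Stab}(\mathit{true},P,P).$$

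ODE (1) refutes this law once its last hypothesis is removed.

### 3.2 Transfer and Decidability

**Theorem 4 (Polynomial transfer).** *A law is valid iff it holds in every polynomial system in $\mathbb R^3$. A law with an unlocalized conclusion is valid iff it holds in every polynomial system in $\mathbb R^2$.*

The dimension depends neither on the number of sets nor on the number of hypotheses. The hypotheses may be localized in both statements.

**Theorem 5 (Decidability).** *Validity of laws is PSPACE-complete. From an invalid law one can compute a polynomial counterexample of the dimension given in Theorem 4.*

**Theorem 6 (Optimal dimension).** *Some invalid law holds in every polynomial system in $\mathbb R^2$.*

The law in Theorem 6 has local attractivity as its conclusion. When local attractivity is required together with stability, the plane is enough.

**Corollary 7 (Asymptotic stability).** *If $\Gamma$ implies asymptotic stability of $P$ in every polynomial system in $\mathbb R^2$, then it does so in every system.*

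Uniqueness of solutions is not essential either. Let $F$ be an upper semicontinuous set-valued map on $\mathbb R^n$ with nonempty compact convex values. Let $X$ be a compact set that no solution of $x'\in F(x)$ leaves. Read each assertion as a statement about all solutions starting in $X$.

**Corollary 8 (Differential inclusions).** *A law that holds in every polynomial system in $\mathbb R^3$ holds for every such differential inclusion, for all closed interpretations of its atoms.*

## 4 Finite Certificates

This section associates a finite graph with each law. A certain kind of path exists in the graph exactly when the law is invalid.

### 4.1 Basic Hypotheses and the Rest Set

An assertion is *basic* if it is $\mathrm{Attr}(I,R)$, or $\mathrm{Stab}(Q,P,R)$ with $Q$ positive. Basic assertions are unlocalized.

**Lemma 9 (Basic hypotheses).** *From $\Gamma$ one can compute in polynomial time a set $\Gamma'$ of basic assertions with additional atoms. A system satisfies $\Gamma$ iff the additional atoms can be interpreted so that it satisfies $\Gamma'$.*

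From now on, $\Gamma$ is basic. The conclusion $C$ remains arbitrary.

The polynomial counterexamples will have equilibria in place of complicated recurrent sets. The next lemma chooses where to put them. The chosen set must be closed, since the construction takes limits. It must also avoid points that lie outside a target but converge to it.

**Lemma 10 (Rest set).** *Let $R_1,\dots,R_m$ be closed subsets of a system. There is a closed set $E$ such that*

1. *$E$ meets every nonempty closed invariant set, and*
2. *if $x\in E$ and $\omega(x)\subseteq R_i$, then $x\in R_i$.*

The lemma is applied to the targets of the Attr hypotheses. A fresh atom $e$ denotes $E$.

### 4.2 The State Graph

A counterexample involves up to three successive limits. These give four *levels*:

- Level 0 is an actual solution.
- Level 1 is its limit as $t\to\infty$.
- Level 2 is the limit of such solutions as $\delta\to0$ or $T\to\infty$.
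- Level 3 is the further limit as $\gamma\to0$.

A *letter* is a chain $\lambda=(\sigma_0\subseteq\sigma_1\subseteq\sigma_2\subseteq\sigma_3)$ of sets of atoms, possibly including $e$. The set $\sigma_i$ lists the atoms that are true at level $i$, and $\sigma_i\models I$ has its propositional meaning. Letters are ordered by componentwise inclusion. A letter *rests at level $i$* if $i\ge1$ and $e\in\sigma_i$. It then rests at all higher levels.

Each level $i$ also carries *promises* about its current orbit. There are two kinds.

- The promise $(j,R)$, where $i\le j\le3$ and $R$ is the target of a Stab hypothesis, says that $R$ stays true at level $j$ along this orbit.
- The promise $(\omega,R)$, where $R$ is the target of an Attr hypothesis, says that this orbit converges to $R$.

**Definition 11 (State graph).** A *state* $s$ is a letter together with a set $O_i$ of promises for each level $i$. It must satisfy the following for all $i\le j$.

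- **(S1)** If $\mathrm{Stab}(Q,P,R)\in\Gamma$, $\sigma_i\models Q$ and $\sigma_j\models P$, then $(j,R)\in O_i$.
- **(S2)** If $(j,R)\in O_i$, then $\sigma_j\models R$.
- **(S3)** If $\mathrm{Attr}(I,R)\in\Gamma$ and $\sigma_i\models I$, then $(\omega,R)\in O_i$.
- **(S4)** If $s$ rests at level $i$ and $(\omega,R)\in O_i$, then $\sigma_i\models R$.

There is a *step* $s\to s'$ if the two letters are comparable and the following hold at each level $i$.

- **(T1)** If neither state rests at level $i$, then $O_i(s)\subseteq O_i(s')$.
- **(T2)** If only $s'$ rests at level $i$, then $(\omega,R)\in O_i(s)$ implies $\sigma_i(s')\models R$.
- **(T3)** If only $s$ rests at level $i$, then $(j,R)\in O_i(s')$ whenever $\mathrm{Stab}(Q,P,R)\in\Gamma$, $j\ge i$, $\sigma_i(s')\models Q$ and $\sigma_j(s)\models P$.

Condition (T1) follows an orbit, (T2) ends it at an equilibrium, and (T3) starts a new orbit from an equilibrium. No condition applies at a level where both states rest. Such steps describe the drift in (1).

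### 4.3 Refuting Lassos

Let $I,S,P,R$ be the regions of the conclusion $C$, with $S=\mathit{true}$ if $C$ is unlocalized.

**Definition 12 (Refuting lasso).** A *refuting lasso* is a path $s_0\to\dots\to s_c\to\dots\to s_N$ with $c\le N$ and $s_N=s_c$ that satisfies the conditions below. The states $s_c,\dots,s_N$ form its *cycle*.

- **(L1)** The state $s_c$ rests at level 1.
- **(L2)** In every state of the cycle, $(\omega,R')\in O_0$ implies $\sigma_1\models R'$.
- **(L3)** $\sigma_0(s_0)\models I$ and $\sigma_3(s_0)\models S$.
- **(L4)** There is a *witness* state, according to the kind of $C$:
  - For Stab: $N=c$, $\sigma_2(s_0)\models P$, and some state has $\sigma_2\not\models R$.
  - For UAttr: $N=c$, and some state with $\sigma_2\not\models R$ occurs at or after a state that rests at level 2.
  - For Attr: some state of the cycle has $\sigma_1\not\models R$.

**Lemma 13 (Extraction).** *If a system satisfies $\Gamma$ and violates $C$, then there is a refuting lasso.*

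Let $J\subseteq\{2,3\}$ contain 2 iff $C$ is a Stab or UAttr assertion, and contain 3 iff $C$ is localized.

**Lemma 14 (Realization).** *From a refuting lasso one can compute a polynomial system that satisfies $\Gamma$ and violates $C$. It lies in $\mathbb R^{1+|J|}$ if $N=c$, and in $\mathbb R^{2+|J|}$ otherwise.*

*Proof of Theorem 4.* Apply Lemmas 9, 13 and 14 to an invalid law. For Stab and UAttr conclusions, $N=c$. For Attr conclusions, $2\notin J$. In both cases the dimension is at most 3, and it is at most 2 if $C$ is unlocalized. Lower-dimensional systems embed by adding constant coordinates. The converse is immediate. ∎

## 5 Related Work

**Logical Specification of Stability.** Bushaw [Bus69] and Habets and Peiffer [HP73] classify stability concepts by their quantifier prefixes; see also [RHL77]. Tan and Platzer [TP21] give the dL specifications that Definition 1 extends. Their axioms also apply to unbounded sets, and some of them concern exponential stability or the weak attractivity formula $\forall\varepsilon{>}0\,\langle\varphi\rangle\,\mathcal U_\varepsilon(P)$. Those axioms lie outside the present language. The author knows of no earlier decision procedure or polynomial transfer theorem for the laws considered here.

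**Reduction Theorems.** Stability of nested sets is studied in [SF95, EM13, MSZ19]. These papers prove particular implications, in settings that include noncompact sets and hybrid systems. Their sharpest hypotheses restrict solutions to an evolution domain, which Definition 1 does not allow. In return, Theorem 5 handles any number of sets in any configuration.

**Logics of Dynamical Systems.** Dynamic topological logic is undecidable [KKWZ06]. Fernández-Duque [Fer18] gives a decidable intuitionistic variant for continuous maps on arbitrary topological spaces, using finite quasimodels. The state graph plays a similar role, but it must also account for compactness and continuous time. Theorem 4 is analogous to the completeness of modal logic for the real line [MT44].

**Proof Techniques.** Promises and lassos come from automata-based temporal reasoning [VW86]. The gap lemma in Appendix A is a relative of the Butler–McGehee lemma [BW86]. Spiraling toward a cycle of equilibria is the mechanism of Bowen's example [Tak94]. Hardness arising from connectedness is familiar in spatial logic [KPWZ10].

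## 6 Conclusion

On compact state spaces, the implications between stability, attractivity and uniform attractivity of closed sets form a decidable theory. Polynomial ODEs in three variables already exhibit every failure of such an implication. Open directions include weak attractivity, evolution domains and unbounded sets. Weak attractivity needs a new idea, because hypotheses of that kind can forbid equilibria altogether.

## A Iterated Limits

This appendix develops the tools for Lemma 13. Fix a nonempty system satisfying the basic hypotheses $\Gamma$, and interpret $e$ by the rest set $E$ of Lemma 10.

Fix a nonprincipal ultrafilter on $\mathbb N$. Limits and the phrase "almost all" refer to it. Two standard facts about ultraproducts are used [CK90].

- *Łoś's theorem:* a first-order statement holds in an ultraproduct iff it holds in almost all factors.
- *Saturation:* call an ultraproduct of subsets *internal*. Countably many internal sets with the finite intersection property have a common element.

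### A.1 Trajectories and Positions

A *0-trajectory* is a point $x\in X$. Its *positions* are the reals $u\ge0$. Put $y(u)=\varphi_u(x)$ and $t(u,v)=v-u$ for $u\le v$.

A *$(d+1)$-trajectory* is a sequence of $d$-trajectories. Its positions $u=[u_n]$ are the elements of the ultraproduct of their position sets, so they are linearly ordered. Put

$$y(u)=\lim_n y(u_n)\in X,\qquad t(u,v)=\lim_n t(u_n,v_n)\in[0,\infty].$$

Thus a $d$-trajectory is a family of points indexed by $(n_1,\dots,n_d)$, and a position is represented by a family of times. Limits are taken in $n_1$ first.

By induction, $t$ is additive, and $y(v)=\varphi_{t(u,v)}(y(u))$ whenever $t(u,v)<\infty$. Adding a real $r\ge0$ to all times gives a position $u+r$ with $t(u,u+r)=r$.

On an $i$-trajectory, make the following definitions.

- $\sigma_i(u)$ is the set of atoms that contain $y(u)$.
- Positions $u\le v$ are *$i$-near* if $t(u,v)<\infty$.
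- $(\omega,R)\in O_i(u)$ if $\omega(y(u))\subseteq R$.

Extend these notions to deeper trajectories by taking the value that occurs for almost all $n$. Any two positions are 0-near. Since atoms are closed, $\sigma_i(u)\subseteq\sigma_{i+1}(u)$. A position *rests at level $i$* if $i\ge1$ and $e\in\sigma_i(u)$.

On a trajectory of depth at least $j\ge i$, put $(j,R)\in O_i(u)$ iff $\sigma_j(v)\models R$ for all $v\ge u$ that are $i$-near to $u$. By Łoś's theorem, this property also passes to deeper trajectories through almost all $n$.

**Lemma 15 (States of positions).**

1. *On a 3-trajectory, the sets $\sigma_i(u)$ and $O_i(u)$ form a state $s(u)$.*
2. *If $u\le v$ are $i$-near, then $O_i(u)\subseteq O_i(v)$.*
3. *If $u\le v$ are not $i$-near, then some position in $[u,v]$ rests at level $i$.*

*Proof.* (1) Conditions (S2) and (S3) are immediate, and (S4) is Lemma 10(2). For (S1), Łoś's theorem reduces the claim to a $j$-trajectory. Let $\sigma_i(u)\models Q$, and let $v\ge u$ be $i$-near to $u$. The pair $(y(u),y(v))$ lies in the closure of $\{(x,\varphi_r(x)):x\in Q,\ r\ge0\}$. This is clear at depth $i$, and each further depth takes a limit. By (2), $y(u)\in P$ implies $y(v)\in R$.

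(2) Nearness is transitive, and points on one orbit have the same $\omega$-limit set.

(3) Here $i\ge1$, and it suffices to treat an $i$-trajectory. All positions $u+r$ lie in $[u,v]$, and $\omega(y(u))$ meets $E$ by Lemma 10(1). So for each $m$, the internal set of those $w\in[u,v]$ with $\operatorname{dist}(y(w_n),E)\le1/m$ for almost all $n$ is nonempty. Saturation gives a position $w\in[u,v]$ with $y(w)\in E$. ∎

### A.2 Closed Sets and Gaps

On a 0-trajectory, the *closed* and the *elementary* sets of positions are both the closed subsets of $[0,\infty)$. On a $(d+1)$-trajectory:

- an *elementary* set is an ultraproduct of elementary sets;
- a *closed* set is a countable intersection of ultraproducts of closed sets.

So an elementary set is given by one closed set of reals for each multi-index. Elementary sets, including intervals and singletons, are closed. Finite unions and finite intersections of closed sets are closed.

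For closed $F\subseteq X$, the set $y^{-1}(F)$ is closed by induction. Indeed, it is the intersection over $m$ of the ultraproducts of the sets $\{w:\operatorname{dist}(y(w),F)\le1/m\}$. Hence $\{w:p\in\sigma_i(w)\}$ is closed for every atom $p$.

**Lemma 16 (Separation).** *Disjoint closed sets are contained in disjoint elementary sets. In particular, an interval $[u,v]$ is not covered by disjoint closed sets $A\ni u$ and $B\ni v$.*

*Proof.* Use induction on the depth. By saturation, the two countable intersections are already disjoint at a finite stage. So they lie in disjoint ultraproducts of closed sets. Apply the induction hypothesis to almost all factors. The second statement follows from the first, Łoś's theorem and the connectedness of real intervals. ∎

Let $l\ge1$. Say that $a$ *caps $a'$ at level $l$* if $a$ rests at level $l$, $\sigma_l(a)\supseteq\sigma_l(a')$, and $\sigma_i(a)=\sigma_i(a')$ for all $i\ne l$.

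- A pair $a\le a'$ is an *$l$-entry* if $a$ caps $a'$ at level $l$, and $(l,R)\in O_l(a')$ whenever $\mathrm{Stab}(Q,P,R)\in\Gamma$, $\sigma_l(a')\models Q$ and $\sigma_l(a)\models P$.
- A pair $b'\le b$ is an *$l$-exit* if $b$ caps $b'$ at level $l$, and $(\omega,R)\in O_l(b')$ implies $\sigma_l(b)\models R$.

**Lemma 17 (Gap lemma).** *Consider a trajectory of depth at least $l\ge1$, positions $u\le v$, and $\eta>0$. Let $A\ni u$ and $B\ni v$ be disjoint closed sets that cover all positions of $[u,v]$ resting at level $l$. Then there are positions*

$$u\le a\le a'\le b'\le b\le v,\qquad a\in A,\quad b\in B,$$

*such that:*

1. *no position in $[a',b']$ rests at level $l$;*
2. *either $a=a'=u$, or $(a,a')$ is an $l$-entry;*
3. *either $b'=b=v$, or $(b',b)$ is an $l$-exit;*
4. *$y(a)$ is within $\eta$ of $y(a')$, and $y(b)$ is within $\eta$ of $y(b')$.*

*Proof.* By Lemma 16, we may assume that $A$ and $B$ are elementary. Enlarging them is harmless, because $a$ and $b$ will be endpoints or resting positions, and these were already covered. The proof is by induction on the depth.

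*Depth $l$: nested intervals.* Let $N_m$ be the elementary set of those times in $[u,v]$ at which the actual solution is within distance $1/m$ of $E$. Every position in $\bigcap_mN_m$ rests at level $l$, so it lies in $A\cup B$. By saturation, $N_{m_0}\subseteq A\cup B$ for some $m_0$. Put $N_m^+=N_m\cup\{u,v\}$.

Now fix a multi-index, so that all these objects are real times and closed sets of reals. The stated relations between them hold for almost all multi-indices. With $n=n_l\ge m_0$, start from $[a_{n+1},b_{n+1}]=[u,v]$. For $m=n,n-1,\dots,m_0$:

- let $b_m$ be the first point of $N_m^+\cap B$ in $[a_{m+1},b_{m+1}]$;
- let $a_m$ be the last point of $N_m^+\cap A$ in $[a_{m+1},b_m]$.

These points exist because $N_{m+1}^+\subseteq N_m^+$. The interval $(a_m,b_m)$ is nonempty and misses $N_m^+$. So the solution has distance at least $1/m$ from $E$ throughout $[a_m,b_m]$.

For each fixed $m\ge m_0$, this defines positions $a_m\in A$ and $b_m\in B$, with

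$$u\le\dots\le a_{m+1}\le a_m\le b_m\le b_{m+1}\le\dots\le v.$$

No position in $[a_m,b_m]$ rests at level $l$. By Lemma 15(3), $t(a_m,b_m)<\infty$.

*Depth $l$: the left end.* If some $a_m$ equals $u$, take $a=a'=u$. Otherwise $a_m\in N_m$ for all $m$. Pass to a subsequence on which $\sigma_0(a_m),\dots,\sigma_l(a_m)$ are constant and $y(a_m)$ converges to a point $x\in E$.

By saturation, there is a position $a\in A$ such that $u\le a\le a_m$ for all $m$, its sets $\sigma_0,\dots,\sigma_{l-1}$ are those of the subsequence, and $y(a)=x$. Indeed, these are countably many internal conditions, and any finitely many of them hold for a late member of the subsequence.

Let $a'$ be a member of the subsequence with $y(a')$ within $\eta$ of $x$. Since atoms are closed, $a$ caps $a'$. Suppose $\mathrm{Stab}(Q,P,R)\in\Gamma$, $y(a')\in Q$ and $x\in P$. Along the subsequence, the points $y(a_m)$ lie in $Q$ and converge to $x$, and eventually their orbits contain the orbit of $y(a')$. By (2), this orbit lies in $R$. Thus $(a,a')$ is an $l$-entry.

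*Depth $l$: the right end.* If some $b_m$ equals $v$, take $b'=b=v$. Otherwise construct $b'$ and $b$ in the same way from a subsequence of the $b_m$. The point $y(b)\in E$ lies in the closure of the orbit of $y(b')$, so $\omega(y(b))\subseteq\omega(y(b'))$. By Lemma 10(2), $(b',b)$ is an $l$-exit.

In all cases $[a',b']\subseteq[a_m,b_m]$ for large $m$, which gives property 1.

*Depth greater than $l$.* By Łoś's theorem, the hypotheses hold in almost all factors. Apply the induction hypothesis to the $n$-th factor with $\eta=1/n$, and take the ultraproduct of the resulting positions. Then $y(a)=y(a')$ and $y(b)=y(b')$, so the atoms at the new top level agree. All other properties pass to the ultraproduct. ∎

### A.3 Paths in the State Graph

**Lemma 18 (Paths).** *Let $u\le v$ be positions of a 3-trajectory. There is a path from $s(u)$ to $s(v)$ that uses only states of positions in $[u,v]$.*

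*Proof.* We prove the following claim for $i=3,2,1,0$ in turn.

> *Claim $i$.* The lemma holds if no position in $[u,v]$ rests at level $i$.

Claim 0 is the lemma itself, since nothing rests at level 0.

Under the hypothesis of Claim $i$, no position in $[u,v]$ rests at any level $h\le i$. By Lemma 15, the tuple $O_{\le i}(w)=(O_0(w),\dots,O_i(w))$ is nondecreasing on $[u,v]$. Call $w\in[u,v]$ *good* if $s(w)$ is reachable from $s(u)$ using only states of positions in $[u,v]$. Call it *bad* otherwise.

Suppose that $v$ is bad. Choose a bad position $v^*$ whose tuple $O_{\le i}$ is least among the bad positions. Then every $w\in[u,v^*]$ satisfies $O_{\le i}(w)\subseteq O_{\le i}(v^*)$, with equality if $w$ is bad.

Let $Z$ be the closed set of positions in $[u,v^*]$ that rest at level $i+1$. If $i=3$, let $Z=[u,v^*]$. A good $a\in Z$ and a bad $b\in Z$ cannot have comparable letters, because $s(a)\to s(b)$ would then be a step. Indeed, (T1) holds at the levels up to $i$, and both states rest at all higher levels.

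It follows that the good part $Z_g$ of $Z$ equals

$$Z\cap\bigcup_{a\in Z_g}\{w:\lambda(w)\ge\lambda(a)\}.$$

There are only finitely many letters, so $Z_g$ is closed. The bad part $Z_b$ is closed for the same reason. If $i=3$, this contradicts Lemma 16.

If $i<3$, apply Lemma 17 on $[u,v^*]$ with $l=i+1$, $A=Z_g\cup\{u\}$ and $B=Z_b\cup\{v^*\}$. It gives a good $a$, a bad $b$, and positions $a'\le b'$ between them.

If $(a,a')$ is an $l$-entry, then $s(a)\to s(a')$ is a step:

- Below level $l$, (T1) holds by monotonicity.
- Above level $l$, both states rest.
- At level $l$, (T3) for $j=l$ is part of the definition of an entry. For $j>l$ it follows from (S1) at $a'$, because $\sigma_j(a)=\sigma_j(a')$.

In the same way, an $l$-exit gives a step $s(b')\to s(b)$, with (T2) at level $l$. Finally, Claim $i+1$ gives a path from $s(a')$ to $s(b')$. So $b$ is good, a contradiction. ∎

## B Proofs

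### B.1 Proofs for Finite Certificates

**Proof of Lemma 9.** Apply the following three replacements in order, with fresh atoms each time. Inclusions and invariance are basic assertions by the table in Section 3.1.

*Localization.* Replace an assertion localized at $S$ by $m\wedge S\subseteq\mathit{false}$ together with the unlocalized assertion for the initial region $I\wedge\neg m$. Given $\gamma$, interpret $m$ as $X\setminus\mathcal U_\gamma(S)$. Conversely, a closed set disjoint from the compact set $S$ misses some $\mathcal U_\gamma(S)$.

*Stability.* Replace $\mathrm{Stab}(I,P,R)$ by $I\subseteq q$ and $\mathrm{Stab}(q,P,R)$. Interpret $q$ as the closure of $I$. The assertion extends to this closure because $\mathcal U_\delta(P)$ is open and each $\varphi_t$ is continuous. The converse is immediate.

*Uniform attractivity.* Replace $\mathrm{UAttr}(I,R)$ by

$$I\subseteq q,\qquad a\subseteq R,\qquad q\text{ is invariant},\qquad \mathrm{Attr}(q,a),\qquad \mathrm{Stab}(q,a,a).$$

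Assume $\mathrm{UAttr}(I,R)$. Let $K_T$ be the closure of $\bigcup_{t\ge T}\varphi_t(I)$, and put $q=K_0$ and $a=\bigcap_TK_T$. Both sets are closed and invariant, and $a\subseteq R$. Since $\varphi_t(q)\subseteq K_t$, the set $q$ is attracted to $a$ uniformly. This gives $\mathrm{Attr}(q,a)$, and it gives the bound in $\mathrm{Stab}(q,a,a)$ after some fixed time. Up to that time, the bound follows from invariance of $a$ and uniform continuity.

Conversely, given $\varepsilon$, take $\delta$ from $\mathrm{Stab}(q,a,a)$. Every orbit in $q$ enters the open set $\mathcal U_\delta(a)$. By compactness of $q$, it does so before a common time $T$. From then on it stays in $\mathcal U_\varepsilon(a)\subseteq\mathcal U_\varepsilon(R)$. ∎

**Proof of Lemma 10.** Let $K_i$ be the set of points whose orbit stays in $R_i$. Let $L_r$ be the set of points that lie in at least $r$ of the sets $K_i$. These sets are closed and invariant, with $L_0=X$ and $L_{m+1}=\emptyset$.

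Put $E_{m+1}=\emptyset$, and for $r=m,\dots,0$ define

$$E_r=\{x\in L_r:\ \operatorname{dist}(\varphi_t(x),E_{r+1})\ge\operatorname{dist}(x,E_{r+1})\text{ for all }t\ge0\}.$$

If $E_{r+1}$ is empty, this means $E_r=L_r$. Each $E_r$ is closed. It meets every nonempty closed invariant subset of $L_r$, at a point of that subset closest to $E_{r+1}$. So $E=E_0$ has property 1.

Suppose $x\in E_r$ and $\omega(x)\subseteq L_{r+1}$. Then $\omega(x)$ meets $E_{r+1}$, so the orbit of $x$ comes arbitrarily close to $E_{r+1}$. By the definition of $E_r$, this forces $x\in E_{r+1}$.

Now let $x\in E$ with $\omega(x)\subseteq R_i$ and $x\notin R_i$. Say $x$ lies in exactly $r$ of the sets $K_1,\dots,K_m$. Then $\omega(x)$ lies in those $r$ sets and also in $K_i$, so $\omega(x)\subseteq L_{r+1}$. The previous paragraph gives $x\in E_1,\dots,x\in E_{r+1}$ in turn. This contradicts $x\notin L_{r+1}$. ∎

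**Proof of Lemma 13.** For each $n_3$, the conclusion fails with $\gamma=1/n_3$. Choose points $x(n_2,n_3)\in I\cap\mathcal U_{1/n_3}(S)$ as follows.

- *Stab.* Choose $\varepsilon(n_3)>0$, points $x(n_2,n_3)\in\mathcal U_{1/n_2}(P)$, and times $v(n_2,n_3)$ at which the solutions lie outside $\mathcal U_{\varepsilon(n_3)}(R)$.
- *UAttr.* Do the same, requiring $v(n_2,n_3)\ge n_2$ in place of the condition involving $P$.
- *Attr.* Choose $x$ independent of $n_2$, and a point $p(n_3)\in\omega(x)\setminus R$.

Regard this family as a 3-trajectory that is constant in $n_1$. Let $u_0$ be the position with all times zero. The state $s(u_0)$ satisfies (L3).

Call a position *late* if it is not 1-near to $u_0$. Every position after a late one is late. At a late position, the level-1 point lies in $\omega(x)$ for almost all indices. Hence its state satisfies the condition in (L2). For every position $w$, the positions $w+n_1$ and $w+2n_1$ are late and not 1-near to each other. By Lemma 15(3), there is therefore a late position beyond $w$ that rests at level 1.

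*Stab and UAttr.* The times $v(n_2,n_3)$ define a position $v$ with $\sigma_2(v)\not\models R$. For Stab, we also have $\sigma_2(u_0)\models P$. For UAttr, the positions $u_0$ and $v$ are not 2-near, so some position between them rests at level 2. Choose a late position $r\ge v$ that rests at level 1. Lemma 18 joins the states of these positions in order, from $s(u_0)$ to $s(r)$. This is a refuting lasso with $N=c$.

*Attr.* Beyond every position there is one with $\sigma_1\not\models R$. To obtain it, choose later times at which the solution is within $1/n_1$ of $p(n_3)$. So there are late positions

$$r_1\le v_1\le r_2\le v_2\le\cdots$$

such that each $r_k$ rests at level 1 and each $\sigma_1(v_k)\not\models R$. There are finitely many states, so $s(r_k)=s(r_{k'})$ for some $k<k'$. Lemma 18 gives a path from $s(u_0)$ to $s(r_k)$, and a path from $s(r_k)$ through $s(v_k)$ to $s(r_{k'})$. The second path uses only states of late positions, so it satisfies (L2). ∎

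**Proof of Lemma 14.** We construct a base space $B$ with a simple *standard flow*, cut it into blocks that carry the states of the lasso, and slow the flow down to create equilibria.

*Step 1: the base when $N=c$.* Let $B=[0,1]$ with coordinate $\xi=z_1$, and let $g(\xi)=-\xi$. The standard flow is $z_1'=-z_1$. Cut $B$ at $c$ rational points of $(0,1)$. Label the blocks $s_0,\dots,s_c$, going from 1 down to 0. Put $\xi^0=1$.

*Step 1: the base when $N>c$.* Choose $N-c$ distinct lines through the origin of $\mathbb R^2$, with negative rational slopes. They cut the plane into $2(N-c)$ sectors. Starting with the sector that contains the first quadrant, label them counterclockwise by $s_c,\dots,s_{N-1}$, twice in succession.

Let $h_1$ be a product of rational linear forms of norm at most 1. Take one form for each line that separates a sector resting at level 1 from a sector that does not. Choose the sign so that $h_1<0$ exactly in the interiors of the resting sectors, apart from the origin. Let $m$ be the degree of $h_1$. If $m=0$, then $h_1=-1$ by (L1). Define

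$$w_1=|\xi|^{2m+2}-1,\qquad z_1=w_1^2-h_1^2,\qquad \Omega=\{\xi:w_1\ge|h_1|\}.$$

Write $D=\xi\cdot\nabla$. For $|\xi|\ge1$,

$$D(w_1\pm h_1)=(2m+2)|\xi|^{2m+2}\pm mh_1>0.$$

So $\Omega$ meets each ray from the origin in a half-line, on which $z_1$ increases from 0 to $\infty$. With $\theta$ the polar angle, $(\theta,z_1)$ is therefore a homeomorphism from $\Omega$ onto $S^1\times[0,\infty)$. Moreover, $Dz_1>0$ on $\Omega$ except where $w_1=h_1=0$.

The standard flow is $\theta'=1$, $z_1'=-z_1$. With $\xi^\perp=(-\xi_2,\xi_1)$, define the polynomial vector field

$$g=(w_1+h_1)\Big((Dz_1)\,\xi^\perp-(\xi^\perp\cdot\nabla z_1+z_1)\,\xi\Big).$$

Along $g$ we have $\theta'=\kappa$ and $z_1'=-\kappa z_1$, where $\kappa=(w_1+h_1)Dz_1$. On $\Omega$, the speed $\kappa$ is nonnegative. It vanishes exactly where $w_1+h_1=0$, that is, where $z_1=0$ and $h_1\le0$. At those points $g=0$.

Put $\mu=\xi_2/\xi_1$. Let $B$ be the union of the annulus $\{\xi\in\Omega:z_1\le1\}$ and the funnel

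$$F=\{\xi\in\Omega:\ \xi_1>0,\ \mu\ge0,\ 1\le z_1\le(5-\mu)/4\}.$$

On $F$ we have $\mu\le1$. So the standard flow satisfies $\mu'>0$ and $(4z_1+\mu)'=-4z_1+1+\mu^2<0$ there. Hence $B$ is compact and invariant.

The funnel lies in the first quadrant and meets none of the lines. Cut it along $c$ rational levels of $z_1$ in $(1,5/4)$. Label the pieces $s_0,\dots,s_c$ from the outside in. The last piece forms one block with the adjoining sector of the annulus. The other sectors of the annulus are the remaining blocks. Let $\xi^0$ be the point with $\theta=0$ and $z_1=5/4$.

In both cases, the cuts are pairwise disjoint and transverse to the standard flow. The states of consecutive blocks form a step. Assign each cut to the adjacent block with the larger letter, or to either block if the letters are equal.

*Step 2: the ODE.* Fix $i\in J$. Multiply the defining polynomials of the cuts that separate a block resting at level $i$ from a block that does not, taking each line once. The product changes sign exactly across those cuts. So, with the right overall sign, it is a polynomial $h_i$ such that

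$$h_i(\xi)\le0\iff\text{the block of }\xi\text{ rests at level }i.$$

Add a coordinate $w_i$ for each $i\in J$. Put $z_i=w_i^2-h_i(\xi)^2$ and $M=\prod_{i\in J}w_i(w_i+h_i)$. The system is

$$\xi'=M\,g(\xi),\qquad w_i'=\frac{M}{w_i}\,h_i\,(g\cdot\nabla h_i)\quad(i\in J),$$

$$X=\{\xi\in B,\ \ w_i\ge|h_i(\xi)|\text{ and }z_i\le1\text{ for all }i\in J\}.$$

The right-hand sides are polynomials, and $z_i'=0$ for $i\in J$. On $X$, the factor $M$ is nonnegative and vanishes exactly where some $w_i+h_i=0$. This happens exactly where $z_i=0$ and $h_i\le0$.

Every point with $w_i+h_i=0$ is an equilibrium, and other solutions cannot reach it in finite time. Since $z_i=(w_i+h_i)(w_i-h_i)$ keeps its sign, the inequality $w_i\ge|h_i|$ is preserved. The same argument applies to $w_1$ in the planar case. Hence $X$ is invariant.

The coordinates $(\xi,(z_i)_{i\in J})$ identify $X$ homeomorphically with $B\times[0,1]^J$. In these coordinates, solutions follow the standard flow at a continuous nonnegative speed.

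*Step 3: atoms and orbits.* The *level* of a point is the largest $i\in\{1\}\cup J$ with $z_i=0$, or 0 if there is none. A point of level $i$ in a block with state $s$ satisfies exactly the atoms in $\sigma_i(s)$. Under limits, both the level and the letter can only increase. So the atoms are closed semialgebraic sets.

The level is constant along orbits. A point of level $i$ is an equilibrium iff its block rests at level $i$. The other orbits are of two kinds.

- If $i\ge1$, the orbit moves through blocks in the order of the lasso and converges to the entrance of the first block that rests at level $i$. Such a block exists by (L1). The entrance belongs to that block and has level $i$.
- If $i=0$, the orbit traverses its entire standard orbit and visits every block of the cycle. Its $\omega$-limit set is $\{z_1=0\}$, at the same values of the other $z_j$. This set consists of level-1 points and meets exactly the blocks of the cycle.

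*Step 4: Attr hypotheses.* Let $\mathrm{Attr}(I',R')\in\Gamma$, and let $x\in I'$ have level $i$. By (S3), its state has $(\omega,R')\in O_i$. If $x$ is an equilibrium, then $x\in R'$ by (S4). Otherwise (T1) carries the promise along the orbit. Then $\omega(x)\subseteq R'$ follows from (T2) if $i\ge1$, and from (L2) if $i=0$.

*Step 5: Stab hypotheses.* We verify (2) for $\mathrm{Stab}(Q',P',R')\in\Gamma$. Let $x_n\in Q'$ converge to $x\in P'$, and let $y_n$ on the orbit of $x_n$ converge to $y$. After passing to a subsequence, all $x_n$ have one level $i$ and lie in one block, with state $s$. Likewise all $y_n$ lie in one block, with state $s''$.

Let $x$ have level $j\ge i$ and state $\bar s$. Then $\lambda(\bar s)\ge\lambda(s)$, so $\sigma_i(\bar s)\models Q'$. Also $\sigma_j(\bar s)\models P'$. By (S1), $(j,R')\in O_i(\bar s)$, and by (S2), $x\in R'$.

We may therefore assume $y\ne x$. Then $s$ does not rest at level $i$, and the standard time from $x_n$ to $y_n$ is bounded away from zero for large $n$. There are three cases.

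- The point $x$ is in the block of the $x_n$. Then $(j,R')\in O_i(s)$.
- The point $x$ belongs to a preceding block and lies on the cut between the two. Then $\bar s\to s$ is a step, and (T1) or (T3) gives $(j,R')\in O_i(s)$.
- The point $x$ belongs to the following block and lies on the cut between the two. Then the standard time from $x_n$ to that cut tends to zero. For large $n$, the orbit enters the block of $\bar s$ before reaching $y_n$.

In each case, the orbit from $x_n$ to $y_n$ visits a block that has the promise $(j,R')$ at level $i$. It visits no block resting at level $i$, so (T1) carries the promise to $s''$. By (S2), $\sigma_j(s'')\models R'$.

No $z$-coordinate increases along orbits, so $y$ has level at least $j$. Its letter is at least $\lambda(s'')$. Hence $y\in R'$.

*Step 6: the conclusion fails.* Consider the initial points over $\xi^0$ with $z_i>0$ for all $i\in J$. They have level 0, so they lie in $I$ by (L3). If $C$ is localized, then as $z_3\to0$ they approach $S$, uniformly in $z_2$. Given $\gamma>0$, fix $z_3>0$ so that they all lie in $\mathcal U_\gamma(S)$.

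For Attr, the $\omega$-limit set of such a point contains a level-1 point of the witness block. That point lies outside $R$.

For Stab and UAttr, let $\xi^*>0$ be an interior point of the witness block. Each of these orbits passes over $\xi^*$. As $z_2\to0$, the points over $\xi^*$ converge to a level-2 point outside $R$.

- For Stab, the initial points converge to a point of $P$, so (2) fails.
- For UAttr, the path from $\xi^0$ to $\xi^*$ contains an interval inside a block that rests at level 2. On this interval, $M\to0$ uniformly as $z_2\to0$. So the time to reach $\xi^*$ tends to infinity, and uniform attractivity fails. ∎

### B.2 Proofs for Laws of Stability

**Proof of Theorem 5.** By Lemmas 9, 13 and 14, a law is invalid iff it has a refuting lasso. States have polynomial size, and states and steps can be checked in polynomial time. A nondeterministic machine can guess a lasso one state at a time. It stores only the current state, the state $s_c$, and finitely many flags for (L4). By Savitch's theorem, validity is in PSPACE. A search of the finite graph followed by Lemma 14 computes a counterexample.

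For hardness, we use the following PSPACE-complete problem [GKMP09]. Given a 3-CNF formula $\psi(x_1,\dots,x_n)$ and two satisfying assignments $\alpha,\beta$, decide whether they are connected in the *solution graph*. The vertices of this graph are the satisfying assignments, and its edges join assignments that differ in one variable.

Introduce atoms $p_i^0$ and $p_i^1$. Let the region $H$ say that:

- for each $i$, at least one of $p_i^0,p_i^1$ holds;
- both hold for at most one $i$;
- $\psi$ holds under $x_i:=p_i^1$, and also under $x_i:=\neg p_i^0$.

The sets of atoms that satisfy $H$ are exactly the vertices and edges of the solution graph. Two distinct such sets are comparable iff they are incident. Let $I_\alpha=\bigwedge_i(p_i^{\alpha_i}\wedge\neg p_i^{1-\alpha_i})$ and $R_\beta=\bigvee_ip_i^{1-\beta_i}$. Among these sets, only the vertex $\beta$ falsifies $R_\beta$. Consider the law

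$$\mathit{true}\subseteq H\ \vdash\ \mathrm{Stab}(I_\alpha,\mathit{true},R_\beta).$$

Suppose a path joins $\alpha$ to $\beta$. Label consecutive subintervals of $[0,1]$ with its vertices and edges, using closed intervals for the edges. The flow $x'=1-x$ then refutes the law.

Suppose no path exists. In a system satisfying the hypothesis, the points whose atoms belong to a given component of the graph form a closed set. These finitely many closed sets partition $X$. An orbit is connected, so an orbit from $I_\alpha$ stays in the component of $\alpha$, and hence in $R_\beta$.

Thus the law is valid iff $\alpha$ and $\beta$ are not connected. PSPACE is closed under complement. ∎

**Proof of Corollary 7.** Suppose a system satisfies $\Gamma$ but $P$ is not asymptotically stable. If $P$ is unstable, apply Theorem 4 to the conclusion $\mathrm{Stab}(\mathit{true},P,P)$.

Otherwise $P$ is stable and $C=\mathrm{Attr}_P(\mathit{true},P)$ fails. By stability, an $\omega$-limit set that meets $P$ is contained in $P$. So the points chosen in the proof of Lemma 13 satisfy $\omega(x)\cap P=\emptyset$. Every late position then has $\sigma_1\not\models P$. A path from $s(u_0)$ to the state of a late position resting at level 1 is therefore a refuting lasso with $N=c$. Here $J=\{3\}$, so Lemma 14 gives a counterexample in $\mathbb R^2$. ∎

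**Proof of Corollary 8.** The solutions on $[0,\infty)$ that start in $X$ form a compact metrizable space under locally uniform convergence [AC84, Chapter 2]. Time shift is a continuous semiflow on this space. Evaluation at time zero is a continuous map $\pi$ onto $X$. Interpret each atom by its preimage under $\pi$.

By compactness, the sets $\pi^{-1}(\mathcal U_\varepsilon(P))$ form a neighborhood basis of $\pi^{-1}(P)$. So an assertion holds for the shift iff it holds for all solutions of the inclusion. The law is valid by Theorem 4, so it holds for the shift. ∎

## C Counterexamples

**Proof of Theorem 6.** For atoms $p,q,r$, consider the law

$$\mathrm{Stab}(\mathit{true},p,p),\quad p\subseteq r,\quad \mathrm{Attr}(\mathit{true},q),\quad \mathrm{Attr}(q,r)\ \vdash\ \mathrm{Attr}_p(\mathit{true},r).$$

*The law is invalid.* On the annulus $S^1\times[0,1]$, take the ODE

$$\theta'=1-\cos\theta+z,\qquad z'=-z\,(1-\cos\theta+z).$$

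The circle $z=0$ consists of one equilibrium and one homoclinic orbit. Every other orbit has this circle as its $\omega$-limit set.

Let $X$ consist of a fixed point $o$ and infinitely many disjoint copies of this annulus, shrinking to $o$. Let $p=\{o\}$. Let $q$ consist of $o$ and the circles $z=0$, and let $r$ consist of $o$ and the equilibria. All hypotheses hold, but orbits arbitrarily close to $o$ fail to converge to $r$.

*The law holds in planar polynomial systems.* Suppose the hypotheses hold and the conclusion fails. Then there are points $x_n$ approaching $p$ with $\Omega_n=\omega(x_n)\not\subseteq r$.

By stability, the sets $\Omega_n$ approach $p$ uniformly. None of them meets $p$, since stability would then give $\Omega_n\subseteq p\subseteq r$. They are compact and connected. So, after passing to a subsequence, they have pairwise disjoint connected open neighborhoods $W_n\subseteq\mathbb R^2$.

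Choose $y_n\in\Omega_n\setminus r$. Since $y_n\in q$, its orbit converges to $r$, so $y_n$ is neither an equilibrium nor periodic. By the Poincaré–Bendixson theorem [Chi06], $\Omega_n$ contains an equilibrium.

Take a short transversal through $y_n$. Two late consecutive crossings by the orbit of $x_n$, joined along the transversal, give a Jordan curve $C_n\subseteq W_n$ that contains no equilibrium. The closed disc bounded by $C_n$ is invariant in forward or backward time, so it contains an equilibrium.

The equilibria of a polynomial vector field form a semialgebraic set, which has finitely many connected components [BCR98]. Each component lies entirely inside or entirely outside each $C_n$. So infinitely many of the curves enclose the same nonempty collection of components. These curves are nested, and no equilibrium lies between two of them.

Take three of these curves, and let $C_n$ be the middle one. The connected set $W_n$ contains $C_n$ and misses the other two curves, so it lies between them. But $W_n$ contains an equilibrium, a contradiction. ∎
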